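# A Short Proof of the ℓ₁ Robustness Certificate for Laplace Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing turns an arbitrary classifier into one with provable robustness. For Laplace noise, Teng, Lee and Yuan (2019) obtained an ℓ₁ certificate for any number of classes and showed that it is tight for two. Published derivations use the Neyman–Pearson lemma, Rényi divergences, Lagrangian duality or differential inequalities. We prove the full result from the triangle inequality. The radius formula, evaluated at the true class probabilities, is itself a 1-Lipschitz function of the input, and it has the sign of the classification margin. The same argument gives the optimal radius for any number of classes.

## 1 Introduction

Small changes to an input can alter the prediction of a deep network (Szegedy et al., 2014). A robustness certificate rules this out within a stated distance. Randomized smoothing provides certificates for large models by predicting the most likely label under input noise (Lecuyer et al., 2019; Cohen et al., 2019).

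Suppose the noise is Laplace with scale $\lambda$, the top class has probability at least $\underline{P_A}$, and every other class has probability at most $\overline{P_B}$. Teng et al. (2019) proved that the prediction is constant within ℓ₁ distance

$$R=\max\Big\{\frac{\lambda}{2}\log\big(\underline{P_A}/\overline{P_B}\big),\ -\lambda\log\big(1-\underline{P_A}+\overline{P_B}\big)\Big\},\tag{1}$$

and that the resulting binary certificate cannot be improved. They identify two obstacles: the ℓ₁ ball looks different in different directions, and the distribution of the likelihood ratio has atoms. Both arise from seeking the worst classifier for a given perturbation.

In this work, we avoid that search by reading the proof off formula (1). The formula contains the logarithms of three quantities. At the true probabilities, each quantity is the Laplace smoothing of a nonnegative function, and every such smoothing has a $(1/\lambda)$-Lipschitz logarithm. So the formula changes by at most the distance travelled, and it must reach zero before the prediction can change.

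The certificate and the underlying density inequality are known. Our contribution is this way of connecting them, which treats both terms of (1) and all directions at once.

## 2 Related Work

**Exact certificates.** Mixed integer programming finds the nearest adversarial example of a piecewise linear network (Tjeng et al., 2019). It needs the internal structure of the network, whereas we use only class probabilities.

**Conservative certificates.** A margin divided by a Lipschitz constant is a certified radius (Hein & Andriushchenko, 2017; Tsuzuku et al., 2018). Salman et al. (2019) reproved the Gaussian certificate of Cohen et al. (2019) by applying this principle to a nonlinear function of the class probabilities. We borrow their strategy. Their Lipschitz bound comes from optimizing a gradient, a step that Laplace noise lets us skip.

**Randomized smoothing.** Lecuyer et al. (2019) derived the first term of (1) from the differential privacy of the Laplace mechanism (Dwork et al., 2006). Li et al. (2019) derived the second through Rényi divergence. Teng et al. (2019) obtained both by applying the privacy inequality to Neyman–Pearson sets and their complements, and proved binary tightness. Yang et al. (2020, Theorem F.11) and Zhang et al. (2020, Corollary 1) recovered the binary radius within frameworks for general noise. Lyu et al. (2024) certify robustness from the trade-off function of a private mechanism. Section 4.3 compares these proofs with ours.

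## 3 Preliminaries

**Definition 1 (Laplace smoothing).** For $\lambda>0$, let $\epsilon\in\mathbb R^d$ have density $\mu(z)=(2\lambda)^{-d}e^{-\|z\|_1/\lambda}$. The smoothing of a bounded measurable function $h$ is

$$\hat h(y)=\mathbb E\,h(y+\epsilon)=\int h(z)\,\mu(z-y)\,dz .$$

Let $f:\mathbb R^d\to\mathcal Y$ be a classifier, either deterministic or with randomness independent of $\epsilon$. As usual, the functions $h_c(z)=\mathbb P(f(z)=c)$ are assumed measurable. The class probabilities and the smoothed classifier are

$$p_c(y)=\hat h_c(y)=\mathbb P(f(y+\epsilon)=c),\qquad g(y)=\arg\max_c p_c(y).$$

For the class $c_A$ being certified we write $h_A$ and $p_A$. Ties are resolved in favor of $c_A$. All Lipschitz constants refer to the ℓ₁ norm.

Our only lemma is the privacy guarantee of the Laplace mechanism in logarithmic form. It is proved in Appendix A.

**Lemma 3.1.** *If $h\ge0$ is bounded, measurable and not almost everywhere zero, then $\hat h>0$ and $\lambda\log\hat h$ is 1-Lipschitz.*

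## 4 Main Results

Theorems 1–3 are those of Teng et al. (2019), with their numbering.

### 4.1 The certificate for any number of classes

**Theorem 1.** *Let $x\in\mathbb R^d$, $\underline{P_A}\in(0,1]$ and $\overline{P_B}\in[0,1]$ satisfy*

$$p_A(x)\ge\underline{P_A}\ge\overline{P_B}\ge p_c(x)\qquad\text{for all }c\ne c_A .$$

*Define $R$ by (1), with $R=\infty$ if $\overline{P_B}=0$. Then $g(x+\delta)=g(x)=c_A$ whenever $\|\delta\|_1\le R$. If $\|\delta\|_1<R$, then $c_A$ is the only most likely class at $x+\delta$.*

**Remarks.**

1. Requiring $\underline{P_A}>0$ only excludes the undefined ratio $0/0$.
2. The tie convention matters only at distance exactly $R$. It is implicit in the original proof, and it is necessary: the example in Theorem 3 has a tie there.
3. The proof works for any norm, with noise density proportional to $e^{-\|z\|/\lambda}$.

**Proof sketch** (details in Appendix B). Fix a rival class $c$ and consider

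$$\rho(y)=\max\Big\{\frac{\lambda\log p_A(y)-\lambda\log p_c(y)}{2},\ -\lambda\log\big(1-p_A(y)+p_c(y)\big)\Big\}.\tag{2}$$

By Lemma 3.1, $\rho$ is 1-Lipschitz. It is at least $R$ at $x$, and it has the sign of $p_A-p_c$ everywhere.

### 4.2 The tight certificate for two classes

**Theorem 2 (binary case).** *Let $\mathcal Y=\{c_A,c_B\}$ and $p_A(x)\ge\underline{P_A}\ge\frac12$. Then $g(x+\delta)=g(x)$ whenever*

$$\|\delta\|_1\le R_2:=-\lambda\log\big[2(1-\underline{P_A})\big].$$

**Theorem 3 (tightness).** *For every $x\in\mathbb R^d$, $\underline{P_A}\in[\frac12,1]$ and $R'>R_2$, there are a binary classifier $f^*$ with $\mathbb P(f^*(x+\epsilon)=c_A)=\underline{P_A}$ and a vector $\delta^*$ with $\|\delta^*\|_1=R'$ such that the smoothed classifier satisfies $g^*(x+\delta^*)\ne g^*(x)$.*

**Proof sketch** (details in Appendix C). Theorem 2 is a substitution in Theorem 1. For Theorem 3, take a coordinate half-space whose boundary lies at distance $R_2$ from $x$. This is the example of Teng et al., written without reference to likelihood ratios.

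### 4.3 Comparison of proofs

**Table 1: What each argument proves and uses.**

| Proof | Result | Ingredients |
|---|---|---|
| Lecuyer et al. | First term of (1) | Privacy inequality |
| Li et al. | Second term of (1) | Lower bound on the Rényi divergence between label distributions; Laplace divergence formula; limit in the order |
| Teng et al. | Theorems 1–3 | Neyman–Pearson lemma with atoms; extremal sets of prescribed mass; privacy inequality; one comparison for each term; half-space |
| Yang et al. | Tight binary radius | Derivative of smoothed probabilities; maximization over sets and directions; integration of a differential inequality |
| Zhang et al. | Tight binary radius | Lagrangian duality; optimization over the perturbation and the multiplier |
| This paper | Theorems 1–3 | Privacy inequality; sign of (2); half-space |

For the first term alone, our argument is that of Lecuyer et al. in logarithms. The gain is that the second term, which is the tight one for two classes, needs no further tool.

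The closest argument is that of Teng et al., who already use complements to reach the second term. We simplify it in two ways. First, the privacy inequality applies to the classifier itself, so the Neyman–Pearson lemma, the extremal sets and the splitting of atoms can all be dropped. Second, we smooth the single function $1-h_A+h_c$. This removes the need to bound the two class probabilities separately and solve for the distance at which the bounds cross.

Theorem 1 can also be assembled from the criterion of Lyu et al. (2024) and the trade-off function of pure differential privacy (see Dong et al., 2022). That route needs no extremal sets either, but it keeps the separate bounds and the crossing calculations.

The general frameworks above cover more noise distributions than our argument does. For Laplace noise they also give a sharp bound on each class probability. Appendix D recovers that bound from Lemma 3.1 and deduces the optimal multi-class radius.

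## 5 Conclusion

The Laplace certificate holds because its formula is a 1-Lipschitz function with the sign of the margin. The asymmetry of the ℓ₁ ball and the atoms of the likelihood ratio play no role. Beyond the triangle inequality, the particular norm enters only in the tightness example, through the tail of one noise coordinate.

## A Proof of Lemma 3.1

Since $\mu>0$, we have $\hat h>0$. The triangle inequality gives

$$\mu(z-y)\le e^{\|y-y'\|_1/\lambda}\,\mu(z-y').$$

Multiply by $h(z)$, integrate and take logarithms to get $\lambda\log\hat h(y)-\lambda\log\hat h(y')\le\|y-y'\|_1$ for all $y,y'$. ∎

## B Proof of Theorem 1

Fix $c\ne c_A$. If $h_c=0$ almost everywhere, then $p_c=0<p_A$ everywhere and there is nothing to prove.

Otherwise Lemma 3.1 applies to $h_A$, to $h_c$ and to $1-h_A+h_c\ge h_c$, whose smoothings are $p_A$, $p_c$ and $1-p_A+p_c$. Both entries of (2) are therefore 1-Lipschitz, and so is their maximum $\rho$. Both entries increase with $p_A$ and decrease with $p_c$, so

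$$\rho(x+\delta)\ \ge\ \rho(x)-\|\delta\|_1\ \ge\ R-\|\delta\|_1 .$$

Both entries, and hence $\rho$, have the sign of $p_A-p_c$. Thus $p_A(x+\delta)\ge p_c(x+\delta)$ when $\|\delta\|_1\le R$, with strict inequality when $\|\delta\|_1<R$. ∎

## C Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Apply Theorem 1 with $\overline{P_B}=1-\underline{P_A}$. The second entry of (1) equals $R_2$. ∎

**Proof of Theorem 3.** Since $R'>R_2$, the radius $R_2\ge0$ is finite. Let $f^*(z)=c_A$ if $z_1\le x_1+R_2$ and $f^*(z)=c_B$ otherwise. Let $\delta^*=(R',0,\dots,0)$. Then

$$p_A(x)=\mathbb P(\epsilon_1\le R_2)=1-\tfrac12e^{-R_2/\lambda}=\underline{P_A},\qquad p_A(x+\delta^*)=\mathbb P(\epsilon_1\le R_2-R')<\tfrac12 .$$

Hence $g^*(x)=c_A$ and $g^*(x+\delta^*)=c_B$. ∎

## D The Optimal Radius for Any Number of Classes

This appendix is not needed for Theorems 1–3. Let $F$ be the distribution function of $\epsilon_1$. Its inverse is

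$$Q(t)=\begin{cases}\lambda\log(2t),&0<t\le\frac12,\\[2pt] -\lambda\log\big(2(1-t)\big),&\frac12\le t<1.\end{cases}$$

The certificate below also follows from Corollary 1 of Zhang et al. (2020), or from Theorem 4.3 of Awan & Dong (2022) combined with the criterion of Lyu et al. (2024). Dong et al. (2022) pass from pure privacy to the Laplace trade-off function through a limit of many small steps. Here one intermediate point suffices.

**Theorem 4.** *In the setting of Theorem 1, suppose there are $k\ge2$ classes and $0<\overline{P_B}\le\underline{P_A}<1$. Put*

$$a=\max\{\underline{P_A},\,1-(k-1)\overline{P_B}\},\qquad b=\min\{\overline{P_B},\,1-a\}.$$

*Then Theorem 1 holds with $R$ replaced by $R^*=\frac12\big(Q(a)-Q(b)\big)$. No larger radius is valid for all classifiers satisfying its hypothesis.*

**Proof.** We have $0<b\le a<1$. Since class probabilities sum to one, $p_A(x)\ge a$ and $p_c(x)\le b$ for $c\ne c_A$. Fix such a $c$. As in Appendix B, we may assume $p_c>0$. Then $p_A$ and $p_c$ take values in $(0,1)$, and they are continuous by Lemma 3.1.

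Let $p=\hat h$ be either of them. We claim that $Q\circ p$ is 1-Lipschitz. If $p(y)$ and $p(y')$ are both at most $\frac12$, apply Lemma 3.1 to $h$. If both are at least $\frac12$, apply it to $1-h$. Otherwise $p(w)=\frac12$ for some $w$ on the segment from $y$ to $y'$, and the first two cases give

$$|Q(p(y))-Q(p(y'))|\le\|y-w\|_1+\|w-y'\|_1=\|y-y'\|_1 .$$

Hence $\frac12(Q\circ p_A-Q\circ p_c)$ is 1-Lipschitz, is at least $R^*$ at $x$, and has the sign of $p_A-p_c$. This proves the certificate.

For optimality, note that $a+b\le1$ gives $Q(a)\le Q(1-b)=-Q(b)$. Assign $c_A$ where $z_1-x_1\le Q(a)$ and $c_B$ where $z_1-x_1>-Q(b)$. Under $x+\epsilon$ these regions have probabilities $a$ and $b$. If the slab between them is nonempty, then $b=\overline{P_B}$ and the slab has probability

$$0<1-a-b\le(k-2)\overline{P_B}.$$

In that case, cut it into $k-2$ slabs of equal probability, one for each remaining class. The resulting classifier satisfies the hypothesis of Theorem 1. At $x+(r,0,\dots,0)$, the classes $c_A$ and $c_B$ have probabilities $F(Q(a)-r)$ and $F(Q(b)+r)$. The second is strictly larger whenever $r>R^*$. ∎

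For example, with $k=10$, $\underline{P_A}=0.7$ and $\overline{P_B}=0.1$, formula (1) gives $R\approx0.973\lambda$, while $R^*\approx1.060\lambda$.
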